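# A Short Proof of the Bias and Variance Expansions for Empirical Likelihood Adaptive Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns adaptive kernel density estimators weighted by empirical likelihood under known moment conditions. We give a short proof that the weighting changes the bias by $o(n^{-1})$ and lowers the variance by an explicit term of order $n^{-1}$. The proof compares the weights with those obtained after deleting two observations. The comparison is exact, and the moment constraint itself determines the one constant that it leaves unknown. No higher order stochastic expansion is needed. Besides the original hypotheses, we assume that the kernel satisfies $|z|K(z)\to0$, that the moment function is continuous at the point of estimation and has a finite third moment, and, for the variance, that $nh\to\infty$. Counterexamples show that the statement is false if any of these conditions is left out.

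## 1 Introduction

Kernel density estimation is often carried out when something is already known about the population, such as its mean or a few other moments. Empirical likelihood (Owen, 1988, 1990, 2001) converts this knowledge into observation weights. The gain from these weights is of smaller order than the variance of the estimator, so it takes some care to establish.

Chen (1997) obtained the bias and variance of the weighted estimator with a fixed bandwidth. Oryshchenko and Smith (2019) treated generalized empirical likelihood weights. Our subject is the extension to the adaptive estimator of Abramson (1982), given as Theorem 2.1 of a manuscript on spatially dependent densities, hereafter SDD.

These studies rely on stochastic expansions. SDD expands the weights to second order in the Lagrange multiplier $\lambda$ and evaluates five expectations of double, triple and quadruple sums. It quotes from Chen (1997) the essential fact that $E(\lambda)$ is of smaller order than $n^{-1}$, and it treats remainders that are small in probability as small in mean. For the validity of such calculations, Oryshchenko and Smith (2019, Remark 2.1) refer to Edgeworth theory.

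The present proof simplifies the argument in three ways. First, two exact identities replace the expansions and the multiple sums, and the ordinary central limit theorem gives their limits. Second, the mean of the multiplier is neither expanded nor quoted: taking the expectation of the moment constraint shows that it is negligible. Third, the kernel enters only at the end, through one change of variable, so no bias theory for adaptive kernels is required. The conclusions concern the actual mean and variance of the estimator.

Several ingredients are borrowed. Our bound on the multiplier is a truncated form of the argument of Owen (1990), and its normal limit is also his. Deleting observations is the device of the jackknife (Quenouille, 1956) and of leave-one-out analyses such as El Karoui et al. (2013). Oryshchenko and Smith (2019) also study the weights separately from the kernel. The bias cancellation special to empirical likelihood is well known (Chen, 1997; Newey and Smith, 2004); our contribution is the way it is derived.

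Section 2 states the theorem, Section 3 presents the lemma behind it, and Section 4 concludes. The appendices contain the proofs and the counterexamples.

## 2 Empirical Likelihood Adaptive Kernel Estimation

Let $X,X_1,\dots,X_n$ be I.I.D. with density $f$ on $\mathbb R$. Let $g$ take values in $\mathbb R^q$, with known mean $b=E\{g(X)\}$ and nonsingular covariance matrix $\Sigma$. Write $J=g-b$ and $J_i=J(X_i)$.

The empirical likelihood weights maximize $\prod_i p_i$ among probability vectors with $\sum_i p_iJ_i=0$. When the origin is interior to the convex hull of the $J_i$, the method of Lagrange multipliers gives a vector $\lambda$ such that

$$
w_i:=np_i=\frac1{1+\lambda^\top J_i}>0,\qquad \sum_i w_i=n,\qquad \sum_i w_iJ_i=0; \tag{2.1}
$$

see Owen (2001). On other samples, $p$ may be any probability vector chosen by a measurable rule that treats the observations symmetrically, for instance $p_i=1/n$.

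With $K_h(\cdot)=K(\cdot/h)/h$ and bandwidths $h\nu(X_i)$, the unweighted and weighted adaptive estimators are

$$
\check f(x)=\frac1n\sum_{i=1}^nK_{h\nu(X_i)}(x-X_i),\qquad
\check f_{el}(x)=\sum_{i=1}^np_iK_{h\nu(X_i)}(x-X_i).
$$

Abramson's rule is $\nu=f^{-1/2}$, and $\nu\equiv1$ gives Chen's estimator.

**Theorem 2.1.** *Let $x$ be interior to the support of $f$. Assume that:*

*(i) $K$ is a bounded probability density with $|z|K(z)\to0$ as $|z|\to\infty$;*

*(ii) $f$ is continuous at $x$, and $\nu$ is positive and bounded on the support and continuously differentiable near $x$;*

*(iii) $h\to0$ as $n\to\infty$;*

*(iv) $g$ is continuous at $x$ and $E|g(X)|^3<\infty$.*

*Then*

$$
\operatorname{bias}\{\check f_{el}(x)\}=\operatorname{bias}\{\check f(x)\}+o(n^{-1}). \tag{2.2}
$$

*If also $nh\to\infty$, then*

$$
\operatorname{var}\{\check f_{el}(x)\}=\operatorname{var}\{\check f(x)\}-J(x)^\top\Sigma^{-1}J(x)f^2(x)\,n^{-1}+o(n^{-1}). \tag{2.3}
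$$

**Remark 2.1.** These are the conclusions of SDD. That paper takes $f$ to be bounded away from zero on its support and four times continuously differentiable, which implies (ii) for Abramson's rule. Its condition $\int z^4K(z)\,dz<\infty$ is not needed.

**Remark 2.2.** Four of our conditions are not printed in SDD: $nh\to\infty$, the decay of $|z|K(z)$, and the two parts of (iv). The first two are the classical conditions of Parzen (1962) and are also assumed by Oryshchenko and Smith (2019). Every unimodal kernel has the required decay, and polynomial or spline moments on a bounded support satisfy (iv).

The statement in SDD has to be read with conditions of this kind. The last appendix shows that it is false when any one of the four is omitted, even if the other three and all the printed hypotheses hold. Nor can the third moment be replaced by moments of every lower order.

## 3 Conditional Moments of the Weights

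Replacing $J$ by $\Sigma^{-1/2}J$ does not change the weights, so from now on $\Sigma=I$. By symmetry, the mean and variance of $\check f_{el}(x)$ involve only two weights at a time. Let $E_*$ denote expectation over $X_3,\dots,X_n$ with $X_1,X_2$ held fixed, and put $\rho=1+|J_1|+|J_2|$.

**Lemma 3.1.** *If $E|J_1|^3<\infty$, there are constants $\varepsilon_n\to0$ such that each of the following holds with error at most $\varepsilon_n\rho^3$:*

$$
\begin{aligned}
nE_*(w_1-1)&\approx-J_1^\top J_2,\\
nE_*(w_1w_2-1)&\approx-J_1^\top J_2,\\
nE_*(w_1^2-1)&\approx|J_1|^2-2J_1^\top J_2.
\end{aligned}
$$

The first line averages to zero over $X_2$, which is why the bias is unchanged. The second produces the variance reduction. The third contributes only $O(n^{-2}h^{-1})$ to the variance.

## 4 Concluding remarks

The effect of empirical likelihood weighting on a kernel estimator can be read from the conditional moments of two weights. Since these do not involve the kernel, one proof covers fixed and adaptive bandwidths. As in the theorem of SDD, the target $b$ and the function $\nu$ are nonrandom. Estimated spatial moments and pilot bandwidths would require a separate analysis.

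## Appendices

### Proof of Lemma 3.1

We use repeatedly the identities

$$
1-w_i=w_i\lambda^\top J_i=\lambda^\top J_i-w_i(\lambda^\top J_i)^2. \tag{A.1}
$$

**Step 1: bounds that do not depend on $X_1,X_2$.** Choose $M$ with $E\{J_1J_1^\top1(|J_1|\le M)\}\ge\frac34I$. Let $T=\{j\ge3:|J_j|\le\sqrt n\}$, let $N=n-\#T\ge2$, and define

$$
U=\frac1{\sqrt n}\sum_{j\in T}J_j,\qquad Z=|U|+N,\qquad S=\frac1n\sum_{j\ge3}J_jJ_j^\top1(|J_j|\le M).
$$

These variables, and the event $G=\{S\ge\frac12I,\ 4MZ\le\sqrt n\}$, depend only on $X_3,\dots,X_n$.

If independent variables are bounded by $c$ and their variances add up to at most $c$, then each moment of their centered sum is bounded in terms of $c$ and the order alone. This follows from Bernstein's inequality, and it applies to $N$ and to the entries of $U$ and $\sqrt nS$. Moreover $EN\le2+q$, and $|EU|\le\sqrt n\,E\{|J_1|1(|J_1|>\sqrt n)\}\le q$ because $EJ_1=0$. With Markov's inequality, this gives

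$$
EZ^k=O(1),\qquad P(G^c)=O(n^{-k})\qquad\text{for every }k\ge1. \tag{A.2}
$$

Now work on $G$. There $M\le\sqrt n$, so every index contributing to $S$ lies in $T$. If a unit vector $\theta$ had $\theta^\top J_j\ge0$ for all $j\ge3$, then

$$
\sqrt nZ\ge\sum_{j\in T}\theta^\top J_j\ge \frac{n\,\theta^\top S\theta}{M}\ge \frac n{2M},
$$

contrary to the definition of $G$. So the origin is interior to the convex hull of $J_3,\dots,J_n$. Hence (2.1) applies both to the full sample and to $X_3,\dots,X_n$. Denote the multiplier of the smaller sample by $\lambda'$, and put $w_j'=(1+\lambda'^\top J_j)^{-1}$ for $j\ge3$.

In the equation $\sum_j(1-w_j)=0$, apply (A.1) to the terms with $j\in T$. With $t=\max(1,\sqrt n|\lambda|)$, we get

$$
\sum_{j\in T}w_j(\lambda^\top J_j)^2+\sum_{j\notin T}w_j=\sqrt n\,\lambda^\top U+N\le Zt. \tag{A.3}
$$

The first sum is at least $n\lambda^\top S\lambda/(1+M|\lambda|)$. If $t>1$, it follows that $t\le2Z(1+Mt/\sqrt n)\le2Z+t/2$. Thus $t\le4Z$ in either case, and each term on the left of (A.3) is at most $4Z^2$. Since $w_j(\lambda^\top J_j)^2=(1-w_j)^2/w_j\ge w_j-2$, we have on $G$

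$$
\sqrt n|\lambda|\le4Z,\qquad \max_jw_j\le5Z^2,\qquad w_j\ge\tfrac12\ \text{ if }|J_j|\le M. \tag{A.4}
$$

The same argument, with $N-2$ in place of $N$ in (A.3), gives these bounds for $\lambda'$ and $w_j'$.

**Step 2: deleting two observations.** Subtracting the moment constraints of the two samples gives, on $G$,

$$
w_1J_1+w_2J_2=\sum_{j\ge3}(w_j'-w_j)J_j=nA(\lambda-\lambda'),\qquad A=\frac1n\sum_{j\ge3}w_jw_j'J_jJ_j^\top .
$$

By (A.4), $A\ge S/4\ge I/8$. Put $\xi=\sqrt n\lambda$. Then (A.1) yields the exact identities

$$
n(w_1-1)+n\lambda'^\top J_1=w_1(\xi^\top J_1)^2-J_1^\top A^{-1}(w_1J_1+w_2J_2), \tag{A.5}
$$

$$
n(w_1-1)(w_l-1)=w_1w_l(\xi^\top J_1)(\xi^\top J_l),\qquad l=1,2. \tag{A.6}
$$

Both right sides are at most $CZ^6\rho^2$ in absolute value, where $C$ denotes a generic constant.

Fix values of $X_1,X_2$, possibly varying with $n$, such that $(J_1,J_2)\to(y_1,y_2)$. The finite second moment gives $\max_j|J_j|=o_p(\sqrt n)$. By (A.2) and (A.4), all the $w_j$ and $w_j'$ therefore tend to one in probability, uniformly in $j$. By the law of large numbers, $A$ and $B=n^{-1}\sum_iw_iJ_iJ_i^\top$ tend to $I$ in probability.

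Multiplying the first equality in (A.1) by $J_i$ and summing gives $B\xi=n^{-1/2}\sum_iJ_i$. Hence $\xi$ converges in distribution to $\zeta\sim N(0,I)$. The right sides of (A.5) and (A.6), set to zero off $G$, thus converge in distribution to

$$
(\zeta^\top y_1)^2-y_1^\top(y_1+y_2)\qquad\text{and}\qquad(\zeta^\top y_1)(\zeta^\top y_l).
$$

They are bounded in $L^2$ by (A.2), so their means converge to $-y_1^\top y_2$ and $y_1^\top y_l$.

Off $G$ we still have $0\le w_i\le n$, and $n^3P(G^c)\to0$. Writing $a_n=nE(\lambda'1_G)$, a constant vector, we conclude that

$$
nE_*(w_1-1)=-a_n^\top J_1-J_1^\top J_2+r_n, \tag{A.7}
$$

$$
nE_*\{(w_1-1)(w_l-1)\}=J_1^\top J_l+r_n. \tag{A.8}
$$

Each remainder satisfies $|r_n|\le C\rho^2$. Each also tends to zero uniformly on $\{\rho\le L\}$ for every $L$, because a bounded sequence of values of $(J_1,J_2)$ has a convergent subsequence.

**Step 3: the constraint determines $a_n$.** By symmetry, $E\{(w_1-1)J_1\}=E\sum_ip_iJ_i$. The sum vanishes on $G$, and its norm never exceeds $\max_i|J_i|$. By the Cauchy–Schwarz inequality,

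$$
n\,|E\{(w_1-1)J_1\}|\le n\{nqP(G^c)\}^{1/2}\to0. \tag{A.9}
$$

Now multiply (A.7) by $J_1$ and take expectations. Since $E(J_1J_1^\top)=I$ and $EJ_2=0$,

$$
a_n=E(J_1r_n)+o(1).
$$

This tends to zero by dominated convergence, as $|J_1r_n|\le C\rho^3$.

Finally, $|r_n|/\rho^3\le C/L$ when $\rho>L$, so $\sup|r_n|/\rho^3\to0$. The lemma follows from (A.7), its counterpart for $w_2$, (A.8), and

$$
w_1w_l-1=(w_1-1)+(w_l-1)+(w_1-1)(w_l-1).\qquad\blacksquare
$$

### Proof of Theorem 2.1

Write $\phi(y)=K_{h\nu(y)}(x-y)$ and $\phi_i=\phi(X_i)$. We first show that if $m$ is continuous at $x$ and $E|m(X)|<\infty$, then

$$
E\{\phi_1m(X_1)\}\to f(x)m(x),\qquad hE\{\phi_1^2m(X_1)\}\to\kappa f(x)m(x), \tag{A.10}
$$

where $\kappa=\int K^2/\nu(x)$.

Let $\psi(y)=(x-y)/\nu(y)$ and $z=\psi(y)/h$. Since $\psi'(x)=-1/\nu(x)$, there is an interval $V$ centered at $x$ on which $f$, $m$, $1/\nu$ and $1/|\psi'|$ are bounded. Off $V$, $\phi(y)=|z|K(z)/|x-y|$ tends to zero uniformly, because $\nu$ is bounded. On $V$, a change of variable gives

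$$
\int_V\phi\, mf\,dy=\int_{\psi(V)/h}K(z)\,\frac{mf}{\nu|\psi'|}\big(\psi^{-1}(hz)\big)\,dz\to f(x)m(x)
$$

by dominated convergence. The same substitution proves the second limit.

Taking $m=(1+|J|)^3$ shows that $E(\phi_1\rho^3)$, $E(\phi_1\phi_2\rho^3)$ and $hE(\phi_1^2\rho^3)$ are bounded. Symmetry, Lemma 3.1 and $EJ_2=0$ now give

$$
n\{E\check f_{el}(x)-E\check f(x)\}=nE\{\phi_1(w_1-1)\}=-E(\phi_1J_1)^\top EJ_2+o(1)=o(1),
$$

which is (2.2). In the same way,

$$
\begin{aligned}
n\{E\check f_{el}(x)^2-E\check f(x)^2\}
&=(n-1)E\{\phi_1\phi_2(w_1w_2-1)\}+E\{\phi_1^2(w_1^2-1)\}\\
&=-|E(\phi_1J_1)|^2+o(1)+n^{-1}\{E(\phi_1^2|J_1|^2)+o(h^{-1})\}.
\end{aligned}
$$

The squared means differ by $o(n^{-1})$, by (2.2) and the boundedness of $E\check f(x)$. Hence (A.10) yields

$$
n\big[\operatorname{var}\{\check f_{el}(x)\}-\operatorname{var}\{\check f(x)\}\big]
=-f^2(x)|J(x)|^2+o(1)+\frac{\kappa f(x)|J(x)|^2+o(1)}{nh}. \tag{A.11}
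$$

When $nh\to\infty$, this is (2.3). $\blacksquare$

### Counterexamples for Remark 2.2

Nothing here is used in the proofs above.

**The bandwidth.** If $f(x)J(x)\ne0$, then (A.11) shows that (2.3) holds if and only if $nh\to\infty$.

**Continuity of $g$.** Changing $g$ at the single point $x$ leaves both estimators almost surely unchanged, but it can change the right side of (2.3) by a term of order $n^{-1}$.

**The tail of the kernel.** Let $x=0$, $h=n^{-1/5}$ and $\nu=f^{-1/2}$. Take $f$ smooth and positive on its support $[-1,2]$, with $y\sqrt{f(y)}$ strictly increasing on $[-1,1]$ and equal to a constant $c$ on $[1,2]$. Let $g=1_{[1,2]}$. Let $K$ equal one on $[-\frac12,\frac12]$ and at the points $\pm ck^{1/5}$, $k=1,2,\dots$, and zero elsewhere.

Then $h\phi\to\sqrt f\,1_{[1,2]}$ boundedly and almost everywhere. The variance calculation above, applied to $h\phi$, gives

$$
nh^2\big[\operatorname{var}\{\check f_{el}(0)\}-\operatorname{var}\{\check f(0)\}\big]\to-\Big(\int_1^2f^{3/2}J\Big)^2<0,
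$$

which contradicts (2.3).

**The third moment.** Let $X$ be uniform on $[0,1]$ and $x=\frac12$, with the uniform kernel and $h=n^{-1/5}$. Choose integers $n_1=10$ and $n_{k+1}\ge e^{n_k}$. Let $g$ equal $\sqrt{n_k}\log n_k$ on disjoint subintervals of $[0,\frac14]$ of lengths $n_k^{-3/2}$, and zero elsewhere. Then $E|g(X)|^s<\infty$ for all $0<s<3$, and $J(x)\neq0$. Steps 1 and 2 and (A.9) use only two moments, so they remain valid.

Take $n=n_k$ and $H=\{g(X_1)\ge\sqrt n\log n\}$. Off $H$ we have $|J_1|=o(\log n)$ uniformly, so (A.7) gives

$$
nE\{(w_1-1)J_11_{H^c}\}=-a_n\{1+o(1)\}+o(\log n).
$$

On $G$, the constraint and (A.1) give $w_1J_1=-\sum_{j\ge2}J_j+\lambda\sum_{j\ge2}w_jJ_j^2$. By (A.4), this is bounded in absolute value by an $O_p(\sqrt n)$ variable that does not involve $X_1$. Since also $w_1\le5Z^2$ on $G$, (A.2) shows that $E(w_1\mid X_1)\to0$ uniformly on $H$. Hence, for some $c>0$ and all large $k$,

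$$
nE\{(w_1-1)J_11_H\}\le-\tfrac12nE(J_11_H)\le-c\log n.
$$

By (A.9) the two contributions add up to $o(1)$, so $a_n\to-\infty$. Finally, (A.7) and (A.10) give

$$
n\{E\check f_{el}(x)-E\check f(x)\}=-a_n\{J(x)+o(1)\}+O(1).
$$

This is unbounded, so (2.2) fails.

## References

Abramson, I. S. (1982). On bandwidth variation in kernel estimates—a square root law. *Annals of Statistics* 10, 1217–1223.

Chen, S. X. (1997). Empirical likelihood-based kernel density estimation. *Australian Journal of Statistics* 39, 47–56.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 110, 14557–14562.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72, 219–255.

Oryshchenko, V. and Smith, R. J. (2019). Improved density and distribution function estimation. *Electronic Journal of Statistics* 13. Numbering follows arXiv:1711.04793.

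Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75, 237–249.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Annals of Statistics* 18, 90–120.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics* 33, 1065–1076.

Quenouille, M. H. (1956). Notes on bias in estimation. *Biometrika* 43, 353–360.

SDD. Manuscript on empirical likelihood kernel estimation of spatially dependent densities, with an application to Iowa corn yields. The copy used here bears no title or authors. It appears to be a version of K. Wen, X. Wu and D. J. Leatham (2021), Spatially smoothed kernel densities with application to crop yield distributions, *Journal of Agricultural, Biological and Environmental Statistics*. All comments above refer to the manuscript.
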